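# Fully Efficient Tests under o(√n) Adversarial Outliers in Well-Conditioned Exponential Families of Polynomial Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a natural exponential family on $\mathbb R^p$, such as the normal means model, whose negative log-density has Hessian between two fixed positive multiples of the identity. Let $p$ be at most polynomial in $n$. We show that, for large $n$, every test based on $(1-\delta)n$ observations has a robust counterpart based on $n$ observations. The two power functions agree within $\delta$ on the whole parameter space. Replacing one observation changes the rejection probability of the new test by at most $C/\sqrt n$, where $C$ does not depend on $p$, $n$ or the test. Any hypothesis in such a family, with any number of nuisance parameters, can therefore be tested under $o(\sqrt n)$ adversarial outliers with asymptotic efficiency one, and this order is best possible. For $\sqrt n\le k\le n^{1-\kappa}$, withstanding $k$ outliers is equivalent, up to constants, to testing at level $\exp(-k^2/n)$ on clean data. For simple null hypotheses and alternatives within distance $o(n^{-1/4})$, efficiency one is also obtained in uniformly smooth models of any dimension, under a fourth moment condition on the score. The tests are not claimed to be computable in polynomial time.

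## 1 Introduction

The score test of Rao (1948), like the likelihood ratio test, can be overturned by a very small number of bad observations. Huber (1965) found the remedy for two simple hypotheses, which is to clip the likelihood ratio of each observation. Huber-Carol (1970) and Rieder (1978) developed the corresponding local theory, in which about $\sqrt n$ of the $n$ observations are contaminated. Wang (1981) added nuisance parameters. These optimality results concern a single restriction.

For several restrictions, the usual approach keeps the quadratic form of the Rao statistic and replaces the score by a bounded estimating function. Heritier and Ronchetti (1994) did this with general M-functionals. Basu et al. (2019) used the density power divergence. They obtained bounded influence functions and observed only a small loss of power in simulations. This raises the question of how much power has to be lost. In a fixed dimension, one can guard against $o(\sqrt n)$ outliers by clipping the score at a slowly growing level. With a growing number $p$ of restrictions this fails: a quadratic form with chi-square calibration loses its level once the number of outliers is much larger than $\max(1,\sqrt n/p^{1/4})$ (Proposition 12).

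The closest results in high dimensions treat particular hypotheses. Narayanan (2022) and Canonne et al. (2023) determined, up to logarithmic factors, the sample size needed to test that a normal mean vanishes when an adversary replaces observations after seeing the data. Li and Neykov (2026) study constrained alternatives. Results of this kind describe rates, and do not decide whether the local power of a classical test can be retained. In the related setting of differential privacy, Kazan et al. (2023) convert an arbitrary test by splitting the sample and aggregating decisions.

We show that, in two broad settings, no power need be lost asymptotically.

* For well-conditioned natural exponential families of polynomial dimension, the entire power function of any test is asymptotically reproduced by a test that is unaffected by $o(\sqrt n)$ outliers (Theorem 5 and Corollary 9). The null and alternative sets are arbitrary.
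* In the same families, for $\sqrt n\le k\le n^{1-\kappa}$, the cost of $k$ outliers is that of lowering the level to $\exp(-\mathrm{const}\cdot k^2/n)$, with no logarithmic loss (Theorem 6 and Proposition 11).
* For a simple null hypothesis, efficiency one needs neither an exponential family nor a bound on the dimension. Two moment conditions on the likelihood ratios suffice (Theorem 3).

Section 2 introduces sensitivity and a clipping inequality. Simple null hypotheses are treated in Section 3 and composite ones in Section 4. Section 5 derives the robustness properties and shows that they are sharp. Examples are given in Section 6 and concluding remarks in Section 7.

## 2 Sensitivity and the clipping operator

Observations are i.i.d. with values in a Borel subset $\mathcal X$ of a Euclidean space. A test is a measurable function of the sample with values in $[0,1]$. We write $d(x,y)$ for the number of positions in which two samples differ, "med" for the median of three numbers, and $\chi(t)=\operatorname{med}(0,t,1)$.

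**Definition 1.** The *sensitivity* of a function $\psi$ is $S(\psi)=\sup\{|\psi(x)-\psi(y)|:d(x,y)=1\}$. Put
$$\psi^{+k}(x)=\sup_{d(x,y)\le k}\psi(y),\qquad \psi^{-k}(x)=\inf_{d(x,y)\le k}\psi(y).$$
The *worst-case level* and *worst-case power* of a test under $k$ outliers are the expectations of $\psi^{+k}$ under the null and of $\psi^{-k}$ under the alternative.

The outliers may thus depend on the whole sample. The functions $\psi^{\pm k}$ are universally measurable, and
$$|\psi^{\pm k}-\psi|\le kS(\psi).\tag{1}$$

In this section and the next, integrals and norms refer to powers of a probability measure $P$. Let $D(u,g)=\int\{u\log(u/g)-u+g\}$. The following result applies Huber's clipping to one observation after another. For $c=0$ it reduces to the subadditivity of entropy. The idea of repairing a Lipschitz property coordinate by coordinate appears in Jha and Raskhodnikova (2013), and the contraction argument is that of Crandall and Tartar (1980).

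**Theorem 2.** *Let $u,h_1,\dots,h_m$ be measurable functions on $\mathcal X^m$, bounded between positive constants. Suppose that $\log h_i$ changes by at most $c$ when only $x_i$ is changed. Then there is a positive $g$ with $S(\log g)\le c$, $\int g=\int u$ and*
$$D(u,g)\le\sum_{i=1}^m\{D(u,h_i)+2c\|u-h_i\|_1\}.$$

**Proof.** For a function $v$ of one variable, put $\Pi v=\operatorname{med}(a,v,e^ca)$, where $a$ is the largest root of $\int(a-v)_+=\int(v-e^ca)_+$. The operator $\Pi$ preserves integrals and pointwise order, and commutes with multiplication by positive constants. Since $(\Pi v-\Pi h)_+\le\Pi(v\vee h)-\Pi h$, we have $\int(\Pi v-\Pi h)_+\le\int(v-h)_+$. Also
$$D(v,h)=\int_1^\infty\!\!\int(v-\lambda h)_+\,dP\,\frac{d\lambda}{\lambda}+\int_0^1\!\!\int(\lambda h-v)_+\,dP\,\frac{d\lambda}{\lambda}.$$
Hence $\Pi$ increases neither $D$ nor the $L^1$ distance.

Let $w=\int(v-\Pi v)_+$. If $\varphi$ has oscillation at most $c$, then $|\int(v-\Pi v)\varphi|\le cw$. For $\varphi=\log\Pi v$ the integral equals $cw$. Therefore
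$$\int v\log v-\int\Pi v\log\Pi v=D(v,\Pi v)+cw.\tag{2}$$
Suppose that $\log h$ has oscillation at most $c$. Then $\Pi h=h$ almost everywhere, so $2w=\|v-\Pi v\|_1\le2\|v-h\|_1$. Moreover,
$$D(v,h)-D(v,\Pi v)=D(\Pi v,h)+\int(v-\Pi v)(\log\Pi v-\log h)\ge0.\tag{3}$$

Now let $\Pi_i$ act on $x_i$, and put $u_0=u$, $u_i=\Pi_iu_{i-1}$ and $g=u_m$. Each $\Pi_j$ preserves inequalities of the form $v\le e^cv'$. It therefore preserves bounds on the oscillation of the logarithm in every other coordinate. Thus $S(\log g)\le c$, and $h_i'=\Pi_{i-1}\cdots\Pi_1h_i$ satisfies the assumption made on $h_i$. Write
$$D(u,g)=\sum_i\Big\{\int u_{i-1}\log u_{i-1}-\int u_i\log u_i+\int(u_i-u_{i-1})\log g\Big\}.$$
By (2), (3) and the bound on $w$, the $i$th term is at most $D(u_{i-1},h_i')+2c\|u_{i-1}-h_i'\|_1$. The contraction property completes the proof. ∎

## 3 Robust tests for simple null hypotheses

Let $P$ be the null distribution and let $\mathcal Q$ be a family of alternatives with densities $q=dQ/dP$. We use the following conditions.

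* **(C1)** $\|q-1\|_3\le B(\|q-1\|_1+n^{-1/2})$ for every finite convex combination $q$ of densities from $\mathcal Q$.
* **(C2)** $\int(|q-1|-\tau)_+\,dP\le\tau/n$ for every $Q\in\mathcal Q$.

A *mixture* will mean a finite convex combination of these densities and the constant $1$. Both conditions extend to all mixtures. From now on, $A$ denotes a constant that depends only on $B$ and may change from line to line.

**Theorem 3.** *Given $B\ge1$ and $\delta\in(0,1)$, there are $\tau\in(0,1)$, $C$ and $n_0$ with the following property. Let $n\ge n_0$ and assume (C1) and (C2). For every test $\phi$ based on $m\le(1-\delta)n$ observations there is a test $\psi$ based on $n$ observations such that*
$$S(\psi)\le C/\sqrt n,\qquad E_P\psi\le E_P\phi+\delta,\qquad E_Q\psi\ge E_Q\phi-\delta\quad(Q\in\mathcal Q).$$

Let $\pi$ be a finitely supported measure on $\mathcal Q$ of mass at most one, and put $f_N=1+\int\prod_{i\le N}q(x_i)\,\pi(dQ)$. This is a martingale under $P$, with mean at most $2$. We first show that, after truncation and averaging, it can be clipped at little cost.

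**Proposition 4.** *Assume (C1), and (C2) with $\tau\le1$. Let $m,\ell$ be positive integers with $m+2\ell\le n$, and let $K\ge1$ and $c>0$. There is $N\in(m+\ell,m+2\ell]$ such that $u=E_P[f_N\wedge e^K\mid x_1,\dots,x_m]$ admits a positive $g$ on $\mathcal X^m$ with $\int g=\int u$, $S(\log g)\le c$ and*
$$D(u,g)\le A\Big\{(\tau+c)\frac n\ell+\frac nc\Big(\frac K\ell\Big)^{3/2}\Big\}.$$

**Proof.** By Jensen's inequality, $I_N=\int f_N\wedge e^K$ is nonincreasing in $N$, and it lies in $[1,2]$. Choose $N$ in the stated range with $I_{N-1}-I_N\le1/\ell$.

Fix $i\le m$, and let $f'$ be $f_{N-1}$ evaluated at the observations other than $x_i$. Then $f_N=f'r(x_i)$, where $r$ is a mixture depending on those observations. Put $r^*=r$ if $f'\le e^K$, and $r^*=1$ otherwise. In both cases
$$0\le(f'\wedge e^K)r^*-f_N\wedge e^K\le(f'\wedge e^K)|r-1|.$$
Integrate out $x_{m+1},\dots,x_N$, and let $a$ be the resulting integral of $f'\wedge e^K$. As a function of $x_i$, we obtain $u=a(q-v)$, where $q$ is a mixture and $0\le v\le q$. Moreover, $v$ is bounded by an average of functions $|r-1|$. Writing $\bar v=\int v\,dP(x_i)$, we have
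$$\int a\le2,\qquad\int a\bar v\le\frac1\ell,\qquad\int(v-\tau)_+\,dP(x_i)\le\frac\tau n,\qquad\bar v\le2\tau.\tag{4}$$

Keep the other $m-1$ arguments of $u$ fixed. The function $f_N\wedge e^K$ is symmetric in $x_i,x_{m+1},\dots,x_N$ and takes values in $[1,e^K]$. After normalization it is a density with relative entropy at most $K$, and each of its marginals is $\tilde q=(q-v)/(1-\bar v)$. Superadditivity of relative entropy and Pinsker's inequality give $\|\tilde q-1\|_1\le\sigma:=(2K/\ell)^{1/2}$. Hence $\|q-1\|_1\le\sigma+2\bar v$. Since $\sigma\ge n^{-1/2}$, (C1) yields
$$\|q-1\|_3\le4B\max(\sigma,\bar v).\tag{5}$$

Take $h=\operatorname{med}(e^{-c/2},q,e^{c/2})$ and $h_i=ah$. We have $y\log(y/h)-y+h\le(y-h)^2/h$ and $|q-v-h|\le|q-h|+v\wedge h$. The integrand of $D(q-v,h)+2c\|q-v-h\|_1$ is therefore at most $2W_1+2W_2$, where
$$W_1=(q-h)^2/h+c|q-h|,\qquad W_2=\min(v,v^2/h)+cv.$$

We claim that $W_1\le A\min\{(q-1)^2,|q-1|^3/c\}$. If $q>e^{c/2}$, or if $q<e^{-c/2}$ and $c\le1$, this follows from $|q-1|\ge c/3$ and $h\ge1/2$. If $q<e^{-c/2}$ and $c>1$, it follows from $|q-1|\ge1/3$ and $W_1\le(1+c)e^{-c/2}$. In the remaining case $W_1=0$. Thus (5) gives $\int W_1\,dP(x_i)\le A(\bar v^2+\sigma^3/c)$.

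Separating the cases $c\le1$ and $c>1$ also gives $W_2\le(4\tau+2c)v+2(v-\tau)_+$. By (4),
$$D(u,h_i)+2c\|u-h_i\|_1\le A\{(\tau+c)/\ell+\sigma^3/c\}.$$
Now apply Theorem 2. ∎

**Proof of Theorem 3.** *Step 1: reduction to one prior.* The tests with $S(\psi)\le C/\sqrt n$ form a bounded convex subset of $L^2(P^n)$. This set is closed, as one sees by taking the upper limit along an almost everywhere convergent subsequence. It is therefore weakly compact. By the minimax theorem (Sion, 1958), it suffices to satisfy each finite convex combination of the required inequalities. So it is enough to find, for each $\pi$ as above and each $\lambda\in[1,2]$, a test in this set with
$$\int\psi(f_n-\lambda)\ge\int(f_m-\lambda)_+-\delta.\tag{6}$$

*Step 2: construction.* Let $\eta=\delta/7$ and $J=\lceil2\log_2n\rceil$. The constants $K,L\ge1$ are chosen below. For $0\le j\le J$ put
$$K_j=2^jK,\qquad\ell_j=\Big\lceil\frac{\eta n}{(j+1)^2}\Big\rceil,\qquad c_0=\frac L{\sqrt n},\qquad c_j=\frac{K_j}{8\sqrt n}\quad(j\ge1).$$
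Start from $m_{-1}=m$, and apply Proposition 4 with $(m_{j-1},\ell_j,K_j,c_j)$ to obtain $N=m_j$, $u_j$ and $g_j$. For large $n$ we have $m_J\le n$. Define
$$\psi_0=\chi\big(\eta^{-1}\log(g_0/\lambda)\big),\qquad\psi_j=\chi(8K_j^{-1}\log g_j-1)\quad(j\ge1).$$
Let $\psi'=\max_{j\ge1}\psi_j$ and $\psi=\psi_0\vee\psi'$. Then $S(\psi)\le L/(\eta\sqrt n)$. By Markov's inequality, $\int\psi'\le2\sum_{j\ge1}e^{-K_j/8}\le\eta$ when $K$ is large.

*Step 3: large likelihood ratios.* Let $G_j=\{f_{m_j}>e^{K_j}\}$, and for $j\ge1$ let $E_j=G_{j-1}\cap\{\psi_j<1\}$. The event $E_j$ depends only on the first $m_{j-1}$ observations. It has probability at most $2e^{-K_j/2}$, and $g_j<e^{K_j/4}$ on it. Use the inequality
$$tu\le u\log(u/g)-u+g+(e^t-1)g$$
with $t=K_j/4$. This gives
$$\int_{E_j\setminus G_j}f_n\le\int_{E_j}u_j\le\frac{4\{D(u_j,g_j)+2\}}{K_j}.$$
By Proposition 4, the sum of these bounds over $j\ge1$ is at most $A\eta^{-3/2}(K^{-1/2}+J^3/\sqrt n)$.

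Condition (C1) gives $\|q\|_2^2\le1+9B^2$, so $\int_{G_J}f_n\le4e^{-n^2}(1+9B^2)^n$. The set $G_0\cap\{\psi'<1\}$ is covered by $G_J$ and the sets $E_j\setminus G_j$. We can therefore fix $K$ so that, for large $n$,
$$\int_{G_0\cap\{\psi'<1\}}f_n\le\eta.\tag{7}$$

*Step 4: conclusion.* We have $D(u_0,g_0)\le A\{(\tau+L/\sqrt n)/\eta+(K/\eta)^{3/2}/L\}$. Choose $L$ large, $\tau$ small and then $n_0$ large, so that Pinsker's inequality gives $\|u_0-g_0\|_1\le\eta$. Since $\psi_0(g_0-\lambda)\ge(g_0-\lambda)_+-\eta g_0$,
$$\int\psi_0(u_0-\lambda)\ge\int(u_0-\lambda)_+-4\eta.$$
Put $\zeta=\min(1,e^K/f_{m_0})$, so that $\zeta=1$ outside $G_0$. By (7),
$$\int\psi f_n\ge\int\psi_0\zeta f_n+\int(1-\zeta)f_n-\eta=\int\psi_0u_0+\int(f_m-u_0)-\eta.$$
Also $\lambda\int\psi\le\lambda\int\psi_0+2\eta$. Finally, $f_m\ge u_0$ implies $(u_0-\lambda)_++f_m-u_0\ge(f_m-\lambda)_+$. Together these inequalities give (6). ∎

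## 4 Robust tests for composite null hypotheses

The operator $\Pi$ is centred under a known distribution. A composite null hypothesis provides no such distribution, and with many nuisance parameters a plug-in estimate is too inaccurate. We centre instead by conditioning on a sufficient statistic. Consider the family
$$dP_\theta(x)\propto\exp\{\theta^Tx-V(x)\}\,dx,\qquad x,\theta\in\mathbb R^p,$$
under the following condition.

* **(C3)** $V$ is twice continuously differentiable, $I\preceq\nabla^2V\preceq BI$, and $p\le n^M$.

Any other positive lower bound on the Hessian is reduced to this one by a change of scale.

**Theorem 5.** *Given $B$, $M$ and $\delta\in(0,1)$, there are $C=C(B,\delta)$ and $n_0$ with the following property. Let $n\ge n_0$ and assume (C3). For every test $\phi$ based on $m\le(1-\delta)n$ observations there is a test $\psi$ based on $n$ observations such that*
$$S(\psi)\le C/\sqrt n\qquad\text{and}\qquad\sup_{\theta\in\mathbb R^p}|E_\theta\psi-E_\theta\phi|\le\delta.$$

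**Theorem 6.** *Given $B$, $M$, $\kappa>0$ and $\delta\in(0,1)$, there are $C=C(B,\delta)$ and $n_0$ with the following property. Let $n\ge n_0$, assume (C3), and let $\sqrt n\le k\le n^{1-\kappa}$. Let $\Theta_0\subset\mathbb R^p$ be arbitrary. Suppose that $\phi$ is based on $m\le(1-\delta)n$ observations and has level at most $\exp(-Ck^2/n)$ on $\Theta_0$. Then some test $\psi$ based on $n$ observations satisfies*
$$E_\theta\psi^{+k}\le\delta\quad(\theta\in\Theta_0),\qquad E_\theta\psi^{-k}\ge E_\theta\phi-\delta\quad(\theta\in\mathbb R^p).$$

Both theorems follow from the next result, which converts a Euclidean Lipschitz bound into a bound on sensitivity of the same order.

**Proposition 7.** *Assume (C3), and let $n^{\kappa-1}\le\sigma_0\le1$ and $m\le(1-\delta)n$. Let $F:(\mathbb R^p)^m\to[0,1]$ be $\sigma_0$-Lipschitz in each observation. If $n\ge n_0(B,M,\kappa,\delta)$, there is a test $\psi$ based on $n$ observations with $S(\psi)\le C(B,\delta)\sigma_0$ and $\sup_\theta|E_\theta\psi-E_\theta F|\le\delta$.*

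We need a standard concentration inequality (Ledoux, 2001). If a probability density is $e^{-W}$ with $W(y)-|y|^2/2$ convex, then every $L$-Lipschitz function $f$ satisfies
$$Ee^{t(f-Ef)}\le e^{t^2L^2/2}\qquad(t\in\mathbb R).\tag{8}$$

Let $Z$ be a sum of $r$ observations, with density $e^{-U_r}$ at $\theta=0$. The function $U_r$ is convex (Prékopa, 1973). Furthermore, $e^{-U_r(z)}$ is proportional to the integral of $\exp\{-\sum_jV(y_j+z/r)\}$ over $\{\sum_jy_j=0\}$. Integrals of log-convex functions are log-convex, so $B|z|^2/(2r)-U_r(z)$ is convex. It follows that $\nabla U_r$ exists and is $(B/r)$-Lipschitz.

If $X$ is a further observation, the law of $X$ given $X+Z=w$ is
$$R_w(dy)\propto\exp\{-V(y)-U_r(w-y)\}\,dy.$$
It does not depend on $\theta$, and it satisfies (8). We write $R_w\varphi$ for the integral of $\varphi$. For bounded $\varphi$, differentiation gives $\nabla_wR_w\varphi=-\operatorname{Cov}_{R_w}\{\varphi,\nabla U_r(w-\cdot)\}$. Applying (8) and Hölder's inequality in each direction, we obtain
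$$|\nabla_wR_w\varphi|\le A\|\varphi\|_{L^{4/3}(R_w)}/r.\tag{9}$$

Call $u$ *$(c,\sigma)$-regular* if $|u(y)-u(y')|\le c+\sigma|y-y'|$ for all $y,y'$. A function of several observations is $(c,\sigma)$-regular if it is so in each one. The next proposition uses $r$ extra observations to halve $\sigma$. In it, $h$ is a clipping function and $T$ is the centre about which we clip.

**Proposition 8.** *Let $F:(\mathbb R^p)^m\to[0,1]$ be Lipschitz and $(c,\sigma)$-regular. Let $h:\mathbb R\to[-H,H]$ be odd, nondecreasing and $1$-Lipschitz. Let $T(u,w)$ be defined for bounded continuous $(c,2\sigma)$-regular $u$ and $w\in\mathbb R^p$. Suppose that:*

1. *$T$ is nondecreasing in $u$, $T(u+t,w)=T(u,w)+t$ for constants $t$, and $T(0,w)$ is a constant $t_0$ with $h(t_0)=t_0$;*
2. *$T(u,\cdot)$ is $\Lambda$-Lipschitz, and $N=\lfloor\sigma/(2\Lambda)\rfloor\ge1$;*
3. *$|R_w\{a+h(u-a)\}-R_wu|\le\varepsilon$ whenever $0\le T(u,w)-a\le1/N$.*

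*Then there is a Lipschitz, $(2H,\sigma/2)$-regular function $F':(\mathbb R^p)^{m+r}\to[0,1]$ with $\sup_\theta|E_\theta F'-E_\theta F|\le m\varepsilon$.*

**Proof.** Let $z$ stand for the sum of the last $r$ observations. We define functions $F_i^\ell(x,z)$ for $0\le i\le m$ and integers $\ell\le N$. The index $\ell$ is a budget that limits the accumulated dependence on $z$. Start with $F_0^\ell=F\wedge(\ell_+/N)$. At step $i$ put $w=z+x_i$ and
$$u_w^\ell(y)=F_{i-1}^\ell(x_1,\dots,x_{i-1},y,x_{i+1},\dots,x_m,w-y),$$
$$a=T(u_w^{\ell-1},w),\qquad F_i^\ell(x,z)=a+h\big(F_{i-1}^\ell(x,z)-a\big).\tag{10}$$

The map $(a,t)\mapsto a+h(t-a)$ is nondecreasing in both arguments and commutes with addition of a common constant. It is therefore nonexpansive in the maximum norm. For the same reason, $T(\cdot,w)$ is nonexpansive in the supremum norm. As an operation on the family $(F_{i-1}^\ell)_\ell$, the step (10) preserves order, commutes with addition of constants, and fixes constants. We prove the following by induction on $i$.

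* (a) $0\le F_i^\ell\le1$, $F_i^\ell=0$ for $\ell\le0$, and $0\le F_i^\ell-F_i^{\ell-1}\le1/N$.
* (b) $F_i^\ell$ is $\ell_+\Lambda$-Lipschitz in $z$.
* (c) $F_i^\ell$ is $(2H,\sigma/2)$-regular in $x_j$ for $j\le i$, and $(c,\sigma)$-regular in $x_j$ for $j>i$.

All three hold for $i=0$. If they hold for $i-1$, then $u_w^\ell$ is $(c,2\sigma)$-regular, so (10) is defined. Property (a) persists because the step is the same for every $\ell$ and has the three properties just listed.

For (b), let $\ell\ge1$. We have $\sup_y|u_w^{\ell-1}(y)-u_{w'}^{\ell-1}(y)|\le(\ell-1)\Lambda|w-w'|$. So $a$ is $\ell\Lambda$-Lipschitz in $w$, and (b) follows by nonexpansiveness.

For (c) with $j\ne i$, fix two values of $x_j$. The corresponding families differ by at most a constant, uniformly in $\ell$, $x_i$ and $z$, and the step preserves that bound. For $j=i$, note that $|F_i^\ell-a|\le H$. The centre $a$ depends on $x_i$ only through $w$, with Lipschitz constant at most $N\Lambda\le\sigma/2$. This proves (c). Nonexpansiveness also shows that all these functions are Lipschitz, with some finite constant.

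Under any $P_\theta$, the law of $x_i$ given $w$ and the $x_j$ with $j\le m$, $j\ne i$, is $R_w$. For $\ell=N$, property (a) gives $0\le T(u_w^N,w)-a\le1/N$. Hence $|E_\theta F_i^N-E_\theta F_{i-1}^N|\le\varepsilon$. Since $F_0^N=F$, we may take $F'=F_m^N$. ∎

**Proof of Proposition 7.** For a bounded $(c,2\sigma)$-regular $u$, let $L_u(y)=\inf_{y'}\{u(y')+2\sigma|y-y'|\}$. This function is $2\sigma$-Lipschitz, and $L_u\le u\le L_u+c$. Put $T_0(u,w)=R_wL_u+c/2$ and $\Delta=L_u-R_wL_u$. By (8), for $b>0$,
$$|u-T_0|\le c/2+|\Delta|,\qquad R_w(|\Delta|-b)_+\le6\sigma e^{-b^2/(8\sigma^2)}.\tag{11}$$
We apply Proposition 8 repeatedly, starting from $(c,\sigma)=(0,\sigma_0)$. We always take $H=c/2+2b$, so each round replaces $(c,\sigma)$ by $(c+4b,\sigma/2)$. Norms below refer to $R_w$.

*First phase.* Let $C_1\ge\max(15,8/\delta)$ be a large constant. In round $j=0,1,\dots$ we have $\sigma=2^{-j}\sigma_0$, and we take
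$$\rho=2^jC_1,\qquad b=2^{-j/2}C_1\sigma_0,\qquad r=\lceil2^{-j}\delta n/8\rceil,\qquad\omega=\rho^{-24}.$$
We stop as soon as $\sigma\le\sigma_0/\log^3n$. Put $\gamma=15C_1\sigma_0$. If $C_1$ is large enough, then in every round
$$\sigma\le b,\quad c+b\le\gamma,\quad\gamma/\sigma\le15\rho,\quad\gamma/b\le\rho,\quad n/r\le\rho,\quad e^{-b^2/(8\sigma^2)}\le\omega.$$
Let $\xi$ be the odd function with derivative
$$\xi'(t)=\omega+(1-\omega)\,\chi\big((|t|-c/2-b)/b\big).$$
Put $h(t)=t-\xi(t)$, and let $T(u,w)$ be the unique root of $R_w\xi(u-T)=0$. Then $h$ has the required properties, and condition 1 holds with $t_0=0$.

Since $|\xi(t)|\le\omega|t|+(|t|-c/2-b)_+$, (11) gives $\|\xi(u-T_0)\|_1\le A\omega\gamma$. Because $\xi'\ge\omega$, we get $|T-T_0|\le A\gamma$, and hence $\|\xi(u-T)\|_4\le A\gamma$. The positive and negative parts of $\xi(u-T)$ have equal integrals, and one of them is dominated by the corresponding part of $\xi(u-T_0)$. Therefore
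$$\|\xi(u-T)\|_1\le A\omega\gamma,\qquad\|\xi(u-T)\|_{4/3}\le A\omega^{2/3}\gamma,\tag{12}$$
where the second bound follows by interpolation. By (9) and the implicit function theorem, $T(u,\cdot)$ is Lipschitz with constant $\Lambda=A\gamma\omega^{-1/3}/r$. As $\rho\le C_1\log^3n$, condition 2 holds for large $n$, with $N\ge n\rho^{-10}/A$.

The derivative $\xi'$ is $(1/b)$-Lipschitz and satisfies $\xi'\le\omega+(2|\xi|/b)^{1/2}$. So (12) gives $R_w\xi'(u-T)\le A(\omega\rho)^{1/2}$. The error in condition 3 is $|R_w\xi(u-a)|$, which vanishes at $a=T$. We may thus take
$$\varepsilon=\frac{A(\omega\rho)^{1/2}}N+\frac1{bN^2},\qquad\text{so that}\qquad n\varepsilon\le A\Big(\frac1\rho+\frac{\rho^{21}}{n\sigma_0}\Big).$$
Recall that $n\sigma_0\ge n^\kappa$. The sum over all rounds is at most $\delta/2$ if $C_1$, and then $n$, is large. At the end of this phase, $c\le14C_1\sigma_0$.

*Second phase.* Perform $J=\lceil(M+1)\log_2n\rceil$ more rounds, with
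$$b=\sigma_0/J,\qquad r=\lfloor\delta n/(4J)\rfloor,\qquad T=T_0,\qquad h(t)=\operatorname{med}(-H,t,H).$$
Condition 1 holds with $t_0=c/2$. By (9), applied to $L_u$ minus a constant, we can take $\Lambda=A\sigma/r$. Then $N\ge r/A$ and $1/N\le b$ for large $n$. By (11), condition 3 holds with $\varepsilon=6\sigma e^{-b^2/(8\sigma^2)}$. Since $b/\sigma\ge\log n$ for large $n$, the total error in this phase tends to zero.

*Extension.* The two phases use fewer than $\delta n$ extra observations. They produce a $(c,\sigma)$-regular function $\tilde F$, which we regard as a function of $n$ observations, with $c\le(14C_1+4)\sigma_0$ and $\sigma\le\sigma_0/(n\sqrt p)$.

Let $G$ be the set of samples of diameter less than $n\sqrt p$. By (8), $E_\theta|X-E_\theta X|^2\le p$, so $P_\theta^n(G^c)\le4/n$. Put $c'=(14C_1+6)\sigma_0$. If $x,y\in G$ share an observation, then $|x_i-y_i|\le2n\sqrt p$ for all $i$, and so $|\tilde F(x)-\tilde F(y)|\le c'd(x,y)$. If $d(x,y)=n$, the same bound is trivial. The extension of McShane (1934),
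$$\psi(x)=1\wedge\inf_{y\in G}\{\tilde F(y)+c'd(x,y)\},$$
agrees with $\tilde F$ on $G$ and has $S(\psi)\le c'$. It is measurable because $G$ is open and $\tilde F$ is continuous. ∎

**Proof of Theorems 5 and 6.** Let $r=\lceil\delta n/3\rceil$, and form the Rao–Blackwell version of the test,
$$g(w)=E\Big[\phi(X_1,\dots,X_m)\ \Big|\ \sum_{i\le m+r}X_i=w\Big].$$
It has the same power function as $\phi$. Apart from the trivial cases $g\equiv0$ and $g\equiv1$, we have $0<g<1$.

The conditional density is proportional to $\exp\{-\sum_iV(x_i)-U_r(w-\sum_ix_i)\}$, so it satisfies (8). For a unit vector $v$, the function $f=v^T\nabla U_r(w-\sum_ix_i)$ has Lipschitz constant at most $B\sqrt m/r\le L:=3B/(\delta\sqrt n)$. Also $v^T\nabla g=-\operatorname{Cov}(\phi,f)$. Jensen's inequality under the weight $\phi/g$, together with (8), gives
$$t\operatorname{Cov}(\phi,f)/g\le t^2L^2/2+\log(1/g)\qquad(t\in\mathbb R).$$
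Optimizing over $t$ yields $|\nabla g|\le Lg\{2\log(1/g)\}^{1/2}$. Hence both $g$ and $\{\log(1/g)\}^{1/2}$ are $L$-Lipschitz.

Theorem 5 follows from Proposition 7, applied to $F=g(\sum_ix_i)$ with $\delta/2$ in place of $\delta$.

For Theorem 6, put $K=Ck^2/n$ and take
$$F=\chi\Big(2-\{8K^{-1}\log(1/g)\}^{1/2}\Big),$$
again evaluated at $\sum_ix_i$. If $F>0$ then $g>e^{-K/2}$, so $E_\theta F\le e^{-K/2}$ on $\Theta_0$. Everywhere, $g\le F+e^{-K/8}$. The function $F$ is $\sigma_0$-Lipschitz in each observation, with $\sigma_0=9B/(\delta\sqrt C\,k)$. Apply Proposition 7 with $\delta/4$ and $\kappa/2$. Its constant does not depend on $C$, so we can choose $C$ to make $kS(\psi)\le\delta/4$ and $e^{-K/8}\le\delta/4$. The result follows from (1). ∎

## 5 Robustness analysis

### 5.1 Level and power under contamination

Letting $\delta$ tend to zero slowly in Theorems 3 and 5, and using (1), gives the following.

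**Corollary 9.** *Let $k_n=o(\sqrt n)$ and assume (C3) with fixed $B$ and $M$. There are $m_n$ with $m_n/n\to1$ such that, for any tests $\phi_n$ based on $m_n$ observations, some tests $\psi_n$ based on $n$ observations satisfy*
$$\sup_\theta|E_\theta\psi_n^{\pm k_n}-E_\theta\phi_n|\to0.$$
*Suppose instead that the null is simple, that (C1) holds with fixed $B$, and that (C2) holds eventually for each $\tau>0$. Then $m_n$ and $\psi_n$ can be chosen so that the worst-case level is at most $E_P\phi_n+o(1)$ and the worst-case power is at least $E_Q\phi_n-o(1)$, uniformly over $\mathcal Q$.*

The sensitivity bound also covers the contamination model of Basu et al. (2019). If a proportion $\epsilon/\sqrt n$ of the distribution is replaced by an arbitrary law, the rejection probability changes by at most $C\epsilon$. This is a finite-sample, dimension-free analogue of bounded level and power influence functions. In addition, the test $\delta+(1-2\delta)\psi$, for $\delta<1/2$, is differentially private with parameter $C/(\delta\sqrt n)$.

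The next two propositions are standard consequences of coupling. They show that Corollary 9 and Theorem 6 are sharp. We use the inequality of Marton (1986): a law with relative entropy $K$ with respect to $P^n$ can be coupled with $P^n$ so that $Ed\le(nK/2)^{1/2}$.

**Proposition 10.** *In the model $N_p(\theta,I)$, let $E_0\psi\le\alpha$, and let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal law.*

*(a) Fix $t>\epsilon>0$. If $k\ge\epsilon\sqrt n$ and $|\theta|=t/\sqrt n$, then $E_\theta\psi^{-k}\le\Phi(t-\epsilon-z_\alpha)+o(1)$. The best power on clean data is $\Phi(t-z_\alpha)$.*

*(b) For every $\lambda>0$, some $\theta$ with $|\theta|^2=\lambda\sqrt p/n$ has $E_\theta\psi^{-k}\le\alpha+\lambda\sqrt n/(2k)$.*

**Proof.** (a) Let $\theta'=(1-\epsilon/t)\theta$. The total variation distance between $P_\theta$ and $P_{\theta'}$ is at most $\epsilon/\sqrt{2\pi n}$. The two samples can therefore be coupled so that $d\le k$ with probability tending to one. Apply the Neyman–Pearson lemma at $\theta'$.

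(b) Give the coordinates of $\theta$ equal magnitudes and independent random signs. The mixed likelihood ratio has second moment $\cosh^p(\lambda/\sqrt p)\le e^{\lambda^2/2}$, so the relative entropy is at most $\lambda^2/2$. Marton's coupling then has $\Pr(d>k)\le\lambda\sqrt n/(2k)$. ∎

Thus $o(\sqrt n)$ cannot be replaced by $O(\sqrt n)$. Moreover, if $k/\sqrt n\to\infty$, no test keeps nontrivial power uniformly over the local alternatives of the Rao test.

**Proposition 11.** *In any model, suppose that $\psi$ has worst-case level at most $\delta$ under $k$ outliers. Then the test $1\{\psi>2\delta\}$ has level at most $2e^{-k^2/n}$ on clean data, and its power is at least that of $\psi$ minus $2\delta$.*

**Proof.** The sets $G=\{\psi>2\delta\}$ and $G'=\{\psi^{+k}\le2\delta\}$ are more than $k$ apart. Under any null law, $P^n(G')\ge1/2$. Marton's inequality for the two conditioned laws gives $P^n(G)P^n(G')\le e^{-k^2/n}$. The claim about power follows from $\psi\le1_G+2\delta$. ∎

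### 5.2 Comparison with Rao-type statistics

For a simple null hypothesis, the statistics of Basu et al. (2019) have the form $R_n=|n^{-1/2}\sum_iu(X_i)|^2$ after standardization, where $E_Pu=0$ and $E_Puu^T=I_p$. The next result allows any such $u$, possibly depending on $n$.

**Proposition 12.** *Suppose that $R_n=p+O_P(\sqrt p)$ under the null, as chi-square calibration requires. If $k\le n$, $k\to\infty$ and $kp^{1/4}/\sqrt n\to\infty$, then the worst-case level of the test $R_n>\chi^2_{p,\alpha}$ tends to one.*

**Proof.** Choose $y$ with $|u(y)|^2\ge p$, and replace the first $k$ observations by $y$. Let $Z_1$ and $Z_0$ be the sums of $u(X_i)/\sqrt n$ over the removed and the retained observations. Put $b=ku(y)/\sqrt n$. The new statistic is
$$R_n+|b|^2+2Z_0^Tb-2Z_0^TZ_1-|Z_1|^2.$$
Here $E(Z_0^Tb)^2\le|b|^2$, $E(Z_0^TZ_1)^2\le p$ and $E|Z_1|^2\le|b|^2/k$. Since $|b|^2/\sqrt p\to\infty$ and $\chi^2_{p,\alpha}=p+O(\sqrt p)$, the test rejects with probability tending to one. ∎

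## 6 Examples

### 6.1 Example 1 (Simple null hypothesis in a smooth model)

Let $q_\theta=dP_\theta/dP_0$, where $\theta\in\mathbb R^p$ and $p$ is arbitrary. Let $s$ be the score at $0$, standardized so that $E_0ss^T=I$. Assume that, for a fixed $B_0$, all $v$ and all $|\theta|\le n^{-1/4}$,
$$\|v^Ts\|_4\le B_0|v|,\qquad\|q_\theta-1-\theta^Ts\|_3\le B_0|\theta|^2.\tag{13}$$
Let $\mathcal Q$ correspond to a ball of radius $o(n^{-1/4})$.

A mixture has the form $1+v^Ts$ plus a remainder of $L^3$ norm at most $B_0n^{-1/2}$. Hölder's inequality gives $\|v^Ts\|_1\ge|v|/B_0^2$, and (C1) follows. Also
$$\int(|q_\theta-1|-\tau)_+\,dP_0\le(2/\tau)^3B_0^4|\theta|^4+(2/\tau)^2B_0^3|\theta|^6=o(1/n),$$
which gives (C2). Corollary 9 therefore applies to the Rao test and to every competitor. When $p=o(n)$, the ball can be chosen to contain all alternatives at distance $O(p^{1/4}/\sqrt n)$.

For instance, (13) holds for large $n$, uniformly in the dimension, when testing $N(0,I)$ against $N(\mu,\Sigma)$. Take $\theta=(\mu,(\Sigma-I)/\sqrt2)$, with the Frobenius norm on the second component. Then $\log q_\theta$ is a quadratic polynomial that differs from $\theta^Ts$ by $O(|\theta|^2)$ in $L^2$. Quadratic polynomials in normal variables satisfy $\|f\|_j\le j\|f\|_2$ for $j\ge2$ (Janson, 1997). Summing the exponential series gives (13).

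Some condition like (C1) is necessary in Theorem 3. Let $q=1+\tau$ and $q=1-\tau$ on two sets of probability $1/(n\tau^2)$ each, and let $q=1$ elsewhere. Then (C2) holds and the best clean test has nontrivial power. However, coupling shows that every test satisfies $|E_Q\psi-E_P\psi|\le S(\psi)/\tau$.

### 6.2 Example 2 (Nonlinear restrictions on normal means)

In the model $N_p(\theta,I)$, the Rao statistic for a closed null set $\Theta_0$ is $n\operatorname{dist}(\bar X,\Theta_0)^2$. The set $\Theta_0$ may be given by smooth equations, as in Basu et al. (2019). It may also be a set of low-rank matrices, of sparse vectors, or of ordered vectors. For $p\le n^M$ and any critical value, Corollary 9 provides a test that asymptotically reproduces the whole power function under $o(\sqrt n)$ outliers. No rank condition on the restrictions is needed, and there is no further limit on the number of nuisance parameters.

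### 6.3 Example 3 (Minimax separation for a normal mean)

Consider $\theta=0$ against $|\theta|\ge\Delta$. On clean data, at level $e^{-K}$ with $K\ge1$ and with type II error $0.1$ (or $0.3$), the minimax separation satisfies $n\Delta^2\asymp\sqrt{pK}+K$ (Kim, 2026, Theorem 3.1). Now allow $k\le n^{1-\kappa}$ outliers, let $p\le n^M$, and require both worst-case errors to be at most $0.1$. For large $n$, Theorem 6 and Proposition 11, together with the clean lower bound when $k=O(\sqrt n)$, give
$$\Delta^2\asymp\frac{\sqrt p}n+\frac kn\sqrt{\frac pn}+\Big(\frac kn\Big)^2.$$
In this range, the logarithmic factors in the upper bounds of Narayanan (2022) and Canonne et al. (2023) are therefore unnecessary.

## 7 Concluding remarks

In the models considered here, the loss of power of robust Rao-type tests under $o(\sqrt n)$ outliers, and their loss of protection in high dimensions, come from the quadratic form of the statistic. Both can be avoided by clipping the effect of each observation on the test itself.

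Two questions remain open. First, our result for arbitrary composite hypotheses requires (C3), which excludes, for example, an unknown covariance matrix. We do not know whether it holds under moment conditions like (13). Second, the constructions involve high-dimensional integrals, and Theorem 3 also uses a minimax argument. Canonne et al. (2023) give a polynomial-time test for a normal mean with logarithmic losses. It would be useful to know when full efficiency can be reached in polynomial time.
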